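# Mirrored Variational Transport on Every Convex Body: Global Convergence via Polyhedral Mirror Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirrored Variational Transport (**mirrorVT**) removes a convex constraint by sending particles to $\mathbb R^d$ with a mirror map and running Wasserstein gradient descent there. This change of variables destroys convexity, and the existing convergence theorem assumes a Hessian bound that no mirror map of a bounded domain satisfies. We show that the method can fail, even with the entropic map of a parallelogram. We then prove that every convex body has a smooth, strongly convex mirror map for which the unmodified algorithm, with a constant stepsize, minimizes every smooth geodesically convex functional. The convergence is uniform in the number of particles. For the continuous-time dynamics we construct a map with rate $O(t^{-1/16})$, whose constant depends on the body only through its inner and outer radii. No mirror map can guarantee a linear rate for these dynamics. The construction rests on a pair of polytopes for which gradient descent in the dual space is exactly a mirror flow.

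## 1 Introduction

A distributional optimization problem asks for the minimum of a functional $F$ over probability distributions on a domain $\mathcal X$. Variational Transport [2] represents a distribution by particles and moves them along the Wasserstein gradient of $F$. To keep the particles inside a constrained domain, Nguyen and Sakurai [1] proposed **mirrorVT**, which takes this step in the dual coordinates $y=\nabla\varphi(x)$ of a mirror map $\varphi$.

This method differs from mirror descent. Mirror descent preconditions the gradient by $(\nabla^2\varphi)^{-1}$ and has a Bregman divergence as a Lyapunov function. In **mirrorVT** the preconditioner is $(\nabla^2\varphi)^{-2}$. It is ordinary gradient descent on a reparametrized objective, which is nonconvex and flattens at infinity.

The central question is whether it still finds the global minimum. Convergence for geodesically convex $F$ is asserted in [1, Section 4.2], and a linear rate is stated under the hypothesis $\nabla^2\varphi\preceq\beta I$. On a bounded convex domain this hypothesis makes $\nabla\varphi$ bounded, so the dual domain is still constrained. The theorem therefore covers no mirror map of any convex body.

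Our contributions are as follows.

1) We show that the assertion is false for a standard mirror map, and that no mirror map gives a linear rate in continuous time (Propositions 1 and 2).

2) We prove that the assertion becomes true on **every convex body** for a suitable mirror map, chosen independently of the objective (Theorem 5). We obtain a polynomial rate in continuous time and convergence with a constant stepsize. Both are uniform in the number of particles and require no strong convexity of $F$.

3) We deduce that the interior of every convex body has a diffeomorphic parametrization by $\mathbb R^d$ under which plain gradient descent solves all smooth convex problems, with any number of constrained blocks (Corollary 6).

## 2 Related Works

Dynamics in the dual space were used for sampling by Hsieh et al. [3] and Shi et al. [4]. These works concern the KL divergence, and the general existence theorem of [3] produces a map that depends on the target. Bonet et al. [5] treat general functionals, but for mirror descent itself.

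Another line of work identifies reparametrized gradient descent with mirror descent [6, 7, 8], recently up to a change of time [9]. An exact identification requires the induced metric to be a Hessian. The standard examples are separable, while the general construction of [8] adds dimensions through the Nash embedding theorem. Hidden convexity [10] assumes that the parametrization has a Lipschitz inverse, which is impossible here. Softmax gradient methods converge for linear objectives on the simplex [11], whereas with linear features their convergence depends on the features [12]. Proposition 1 is a failure of the latter kind. To our knowledge, no convergence theorem for **mirrorVT** on a general convex body was known, even for one particle.

We borrow several ideas. Cavagnari, Savaré and Sodini [13] and Parker [14] showed that regular geodesically convex functionals are convex along all couplings. Our Lyapunov function is modeled on dual averaging [15], and Lemma 7 is a sliding-mode argument in the manner of Filippov [16]. The splitting in Lemma 4 resembles nonlinear spectral decompositions [17].

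## 3 Background: Convex Bodies and Mirrored Variational Transport

### 3.1 Preliminaries on Convex Functions

Let $B$ be the closed Euclidean unit ball. The domain $\mathcal X\subset\mathbb R^d$ is a convex body, translated and scaled so that
$$rB\subset\mathcal X\subset B,\qquad r>0.$$
For a compact convex set $Q$, let $\pi_Q$ be the nearest-point projection and put
$$h_Q(z)=\max_{q\in Q}\langle q,z\rangle,\qquad e_Q(z)=\max_{q\in Q}\{\langle q,z\rangle-\tfrac12|q|^2\}.$$
The subdifferential $\partial h_Q(z)$ is the face of $Q$ that maximizes $\langle\cdot,z\rangle$. Also $\nabla e_Q=\pi_Q$, and $e_Q(z)=|z|^2/2$ on $Q$.

The Moreau envelope of a convex 1-Lipschitz function $u$ is
$$\operatorname{env}u(y)=\min_z\{u(z)+\tfrac12|y-z|^2\}.$$
It is convex and lies between $u-\frac12$ and $u$. Its gradient is 1-Lipschitz and equals $y-z\in\partial u(z)$, where $z$ is the minimizer. If $u$ is $\gamma$-strongly convex on $RB$, with $\gamma\le1$, then $y\mapsto z$ is $(1+\gamma)^{-1}$-Lipschitz on $(R-1)B$. Hence $\operatorname{env}u$ is $\gamma/2$-strongly convex there.

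### 3.2 The mirrorVT Algorithm

A *mirror map* is a smooth function $\varphi$ on $\operatorname{int}\mathcal X$ with positive definite Hessian, whose gradient is a bijection onto $\mathbb R^d$. We write $\psi=\varphi^*$, so that $\nabla\psi=(\nabla\varphi)^{-1}$.

Let $f_p$ denote the first variation of $F$ at $p$. We describe the particles by random variables:
$$X_t=\nabla\psi(Y_t),\qquad p_t=\operatorname{Law}(X_t),\qquad \xi_t=\nabla f_{p_t}(X_t).$$
The case of $N$ particles is that of an empirical measure $p_0$. With exact first variations, the algorithm of [1] is
$$Y_{t+1}=Y_t-\eta\,\nabla^2\psi(Y_t)\,\xi_t.\tag{1}$$
Its continuous-time dynamics and energy identity are
$$\dot Y_t=-\nabla^2\psi(Y_t)\,\xi_t,\qquad \frac{d}{dt}F(p_t)=-\mathbb E|\dot Y_t|^2.\tag{2}$$

## 4 Global Convergence of mirrorVT

### 4.1 Continuous-time Dynamics: Two Obstructions

We first consider $F(p)=\int V\,dp$ with $V$ a strongly convex quadratic. Such a functional is smooth and geodesically strongly convex, and its particles do not interact.

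**Proposition 1.** *On a parallelogram with its entropic mirror map, there are such a functional $F$ and a nonempty open set $U$ for which (2) satisfies $F(p_t)-\min F\ge0.4\,p_0(U)$ for all $t$.*

*Proof.* We do not normalize the domain here. Let $q_1=(1,0)$, $q_2=(2,1)$ and $x=s_1q_1+s_2q_2$ with $s\in[0,1]^2$. Take
$$\varphi=\sum_i\big[s_i\log s_i+(1-s_i)\log(1-s_i)\big],\qquad V=\tfrac12(s_1+1)^2+\tfrac12(s_2-1)^2.$$
With $w_i=\langle q_i,y\rangle$ we have $s_i=1/(1+e^{-w_i})$, and (2) reads
$$\dot w_1=-g_1+2g_2,\qquad \dot w_2=-2g_1+5g_2,$$
where $g_1=s_1(1-s_1^2)$ and $g_2=s_2(1-s_2)^2$.

On $U=\{w_1<-2,\ w_2<w_1-2\}$ we have $g_1\ge0.8e^{w_1}$ and $g_2\le e^{w_1-2}<g_1/4$. Both $w_1$ and $w_2-w_1$ decrease, so $U$ is invariant. On $U$ we have $s_2<0.02$, while the minimizer is $s=(0,1)$. ∎

**Proposition 2.** *Take any convex body, any mirror map, and $V(x)=\frac12|x-\bar x|^2$ with $\bar x\notin\mathcal X$. For a single particle following (2), the error $F(p_t)-\min F$ is not $O(t^{-1}\log^{-3}t)$.*

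*Proof.* Otherwise the energy identity and Cauchy–Schwarz give $\int_{2^k}^{2^{k+1}}|\dot Y_t|\,dt=O(k^{-3/2})$. Then $Y_t$ converges, so $X_t$ tends to an interior point. But the unique minimizer lies on the boundary. ∎

### 4.2 Relation to Mirror Descent

A mirror flow has a state variable that records the accumulated force $-\int\xi_t\,dt$. The flow (2) has such a variable if $(\nabla^2\psi)^{-1}$ is the Jacobian of a map. We now build a piecewise quadratic model with this property, starting from a geometric lemma.

**Lemma 3.** *For every polytope $P$ and $a>0$ there is a polytope $C$, with $aB\subset C\subset2aB$, such that for all $z$,*
$$\partial h_P(z)\subset\partial h_P(\pi_Cz)\cap\partial h_P(z-\pi_Cz).$$

*Proof.* By scaling, take $a=1$. Let $\mathcal H$ be the finite family of hyperplanes $(q-q')^\perp$, where $q\ne q'$ are vertices of $P$. For each unit vector $e$, choose $t_e\in(1,2]$ such that $|\pi_H(t_ee)|\le1$ for every $H\in\mathcal H$ not containing $e$. The open sets $\{w:\langle t_ee,w\rangle>1\}$ cover the unit sphere. Take a finite subcover and let $C$ be the convex hull of the corresponding points $t_ee$.

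Then $B\subset C\subset2B$. Each $\pi_H$ either fixes a given vertex of $C$ or sends it into $B$, so $\pi_HC\subset C$. If $z\in H$, the point $\pi_H\pi_Cz\in C$ is at least as close to $z$ as $\pi_Cz$ is. Hence $\pi_Cz\in H$.

Let $S$ be either $\pi_C$ or $\mathrm{id}-\pi_C$. This map is monotone and preserves every $H=e^\perp\in\mathcal H$. Taking $|e|=1$, we get
$$0\le\langle Sz-S\pi_Hz,\ z-\pi_Hz\rangle=\langle Sz,e\rangle\langle z,e\rangle.$$
Together with $SH\subset H$, this shows that $\langle z,e\rangle\ge0$ implies $\langle Sz,e\rangle\ge0$. So every vertex of $P$ that maximizes $\langle\cdot,z\rangle$ also maximizes $\langle\cdot,Sz\rangle$. ∎

**The model of accuracy $\delta$.** Fix $0<\delta\le r/1000$ and set
$$a=\delta^{-2},\qquad b=\delta^{-3}/10,\qquad T=\delta^{-8}/100.$$
Choose a polytope $P$ with $(1-5\delta/r)\mathcal X\subset P\subset(1-4\delta/r)\mathcal X$, and take $C$ from Lemma 3. Define
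$$u=h_P+\delta^3e_C+\delta^5e_{a^2B},\qquad \Psi=\operatorname{env}u.$$
The subgradients of $u$ lie in $P+3\delta B\subset\mathcal X$, and
$$0\le h_{\mathcal X}(z)-\frac{5\delta}{r}h_{\mathcal X}(z)\le u(z)\le h_{\mathcal X}(z)-\delta|z|.\tag{3}$$
Moreover, $u$ is $\delta^3$-strongly convex on $aB$ and $\delta^5$-strongly convex on $a^2B$.

Let $z(y)$ minimize $h_P(z)+\delta^3e_C(z)+\frac12\delta^5|z|^2+\frac12|y-z|^2$. For $|y|\le b$ this is the minimizer that defines $\Psi(y)$. Put
$$c=\pi_Cz,\qquad n=z-c,\qquad \mu=1+\delta^3+\delta^5,\qquad \nu=1+\delta^5.$$
The optimality condition is
$$y=v+\mu c+\nu n,\qquad v\in\partial h_P(z).\tag{4}$$
For $|y|\le b$ we have $\nabla\Psi(y)=y-z$ and $|\nabla\Psi(y)-v|\le3\delta$. Finally, define
$$\Lambda(y)=v+\frac{\mu^2}{\mu-1}\,c+\lambda n,\qquad\lambda=\frac{\nu^2}{\nu-1}.$$

The proximal map of a convex piecewise linear-quadratic function is continuous and piecewise affine [18, Proposition 12.30]. Hence $\mathbb R^d$ is tiled by finitely many closed, full-dimensional polyhedra $Q_j$ on which $z,v,c,n$ are affine. Let $A_j$ be the derivative of $y-z(y)$ on $Q_j$.

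**Lemma 4.** *Each $A_j$ is symmetric with $0\prec A_j\preceq I$, and $D\Lambda=A_j^{-1}$ on $Q_j$. The maps $v$, $\Lambda-\lambda n$ and $\Lambda$ have Lipschitz constants at most $1$, $2\delta^{-3}$ and $1+\delta^{-5}$, respectively. Also $\Lambda(0)=0$ and $|n|\le\delta^5|\Lambda|$.*

*Proof.* Lemma 3 and the definition of $\pi_C$ give
$$v\in\partial h_P(c),\qquad v\in\partial h_P(n),\qquad c\in\partial h_C(n).\tag{5}$$
Each relation places a pair of maps in a finite union of closed sets of the form (face) × (its normal cone). On some open subset of $Q_j$ the pair stays in one such set. The directions of a face are orthogonal to its normal cone. Therefore the constant matrices $E_1=Dv$, $E_2=\mu Dc$ and $E_3=\nu Dn$ have mutually orthogonal ranges.

By (4) these matrices sum to $I$, so they are orthogonal projections. Consequently
$$A_j=E_1+\frac{\mu-1}{\mu}E_2+\frac{\nu-1}{\nu}E_3,\qquad D\Lambda=E_1+\frac{\mu}{\mu-1}E_2+\frac{\nu}{\nu-1}E_3.$$
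This gives the identity and the Lipschitz bounds. At $y=0$ we have $z=v=0$. By (5), $\langle v,n\rangle$ and $\langle c,n\rangle$ are nonnegative, so $\langle\Lambda,n\rangle\ge\delta^{-5}|n|^2$. ∎

Inside each cell, the flow (2) for the model thus satisfies $\dot\Lambda=-\xi$. The slowest component $n$ vanishes on a large ball. This lets us change the model inside that ball and join models of different accuracies.

### 4.3 Convergence Analysis

Let $X,X'$ be $\mathcal X$-valued random variables with laws $p,p'$. Write $\xi=\nabla f_p(X)$ and $\xi'=\nabla f_{p'}(X')$, and let $\|\cdot\|$ be the $L^2$ norm.

**Assumption 1.1** (Smoothness). For all $X,X'$, we have $|\xi|\le L$, $\|\xi'-\xi\|\le L\|X'-X\|$, and
$$\big|F(p')-F(p)-\mathbb E\langle\xi,X'-X\rangle\big|\le\tfrac L2\|X'-X\|^2.$$

**Assumption 1.2** (Geodesic convexity). Whenever $(X,X')$ is a $\mathcal W_2$-optimal coupling,
$$F(p')\ge F(p)+\mathbb E\langle\xi,X'-X\rangle.\tag{6}$$

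Smooth convex potential and interaction energies satisfy both assumptions. As with the smoothness hypothesis of [1], the unsmoothed KL divergence is excluded. We assume nothing about the objective in dual coordinates.

**Theorem 5** (Convergence on every convex body). *Let $rB\subset\mathcal X\subset B$. There are $\frac12$-strongly convex mirror maps $\varphi_{\rm a},\varphi_{\rm b}$ and a finite function $t_0$, all depending only on $\mathcal X$, with the following property. Let $F$ satisfy Assumptions 1.1 and 1.2, let $0<\varepsilon<1$, and let $p_0$ be any distribution supported in $(1-\varepsilon)\mathcal X$. Then*
$$F(p_t)-\min F\le L\varepsilon$$

*(a) along the flow (2) with $\varphi_{\rm a}$, whenever $Lt\ge\big(1000/(r\varepsilon)\big)^{16}$;*

*(b) along the iteration (1) with $\varphi_{\rm b}$ and any constant stepsize $0<\eta\le1/(7L)$, whenever $L\eta t\ge t_0(\varepsilon)$.*

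The proof is given in the Appendices. In particular, $F(p_t)\to\min F$ from every finite set of interior particles, and from every compactly supported distribution in the interior.

In (b), the update is Lipschitz in $L^2$, uniformly in the number of particles. So for each $\varepsilon$, a sufficiently small mean-square error in estimating $\nabla f_p$ still gives accuracy $2L\varepsilon$ at the first iteration with $L\eta t\ge t_0(\varepsilon)$.

The proof also applies when the objective is not symmetric in the particles.

**Corollary 6.** *Let $V$ be convex on $\mathcal X^N$, with $L$-Lipschitz gradient and $|\nabla_{x_i}V|\le L$ for all $i$. Let $\psi=\varphi_{\rm b}^*$. Gradient descent on $V(\nabla\psi(y_1),\dots,\nabla\psi(y_N))$, with constant stepsize at most $1/(7L)$, converges in value to $\min V$ from every starting point. The bounds of Theorem 5 hold for $V/N$, with the respective mirror maps, for every $N$.*

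## 5 Conclusions And Future Works

The global convergence of **mirrorVT** depends on the mirror map. A standard map can trap particles at a suboptimal location, yet every convex body has a map that works for all smooth geodesically convex objectives.

Our theorem is an existence result. The polytopes may have very many faces, and we do not claim that the maps can be evaluated efficiently. The function $t_0$ comes from a compactness argument and is not explicit. The best exponent in continuous time lies between $1/16$ and $1$. We also do not know whether the rotation-invariant map of the ball used in [1] has a rate uniform in the number of particles.

## A Appendices

### A.1 Stability Under Smoothing and Discretization

Fix a model from Section 4.2. Smoothing and discretization mix the matrices of neighboring cells. We show that the identity $\dot\Lambda=-\xi$ survives on average.

Call a Lipschitz curve $y$ a *$\sigma$-path with force $\xi$* if $|\xi|\le1$ and, for almost every $t$,
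$$\dot y(t)=-\sum_j\theta_j(t)A_j\,\xi(t).\tag{7}$$
Here the $\theta_j\ge0$ are measurable, sum to one, and vanish unless $\operatorname{dist}(y(t),Q_j)\le\sigma$. Such a curve has speed at most one. We write $\mathrm{TV}_I(\xi)$ for the total variation of $\xi$ on an interval $I$.

**Lemma 7.** *There is $\kappa\in(0,1)$, depending only on the model, such that for every $\tau>0$, every $\kappa\tau$-path on $I=[s,s+\tau]$ satisfies*
$$\Big|\Lambda(y(s+\tau))-\Lambda(y(s))+\int_I\xi\Big|\le\delta\tau+2\delta^{-5}\kappa^{-1}\tau\,\mathrm{TV}_I(\xi).$$

*Proof.* By Lemma 4 the left side is always at most $2\delta^{-5}\tau$. It therefore suffices to bound it by $\delta\tau$ when $\mathrm{TV}_I(\xi)\le\kappa$.

Suppose that no $\kappa$ works. Take counterexamples $(y_i,\xi_i)$ on $[0,\tau_i]$ with $\kappa_i\to0$. For $t\in[0,1]$, put
$$\hat y_i(t)=\frac{y_i(\tau_it)-y_i(0)}{\tau_i},\qquad \hat\Lambda_i(t)=\frac{\Lambda(y_i(\tau_it))-\Lambda(y_i(0))}{\tau_i}.$$
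These functions are uniformly Lipschitz. Along a subsequence they converge uniformly to $\hat y$ and $\hat\Lambda$, the rescaled forces converge uniformly to a constant $\xi_0$, and the rescaled weights $\theta_{ij}$ converge weak-star to weights $\theta_j$. Then $\hat y'=-\bar A\xi_0$, where $\bar A=\sum_j\theta_jA_j$.

Fix $j$ with $\theta_j\not\equiv0$. Let $\Lambda_j$ be the affine map that agrees with $\Lambda$ on $Q_j$, and set
$$g_i(t)=\tau_i^{-1}(\Lambda-\Lambda_j)(y_i(\tau_it)).$$
The $g_i$ are uniformly Lipschitz, and $|g_i|\le4\delta^{-5}\kappa_i$ wherever $\theta_{ij}>0$. A further subsequence thus converges uniformly to a function $g$ with $\theta_jg=0$ almost everywhere.

By Lemma 4, $g-g(0)=\hat\Lambda-A_j^{-1}\hat y$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $A_j\hat\Lambda'=\hat y'$ almost everywhere on $\{\theta_j>0\}$.

Averaging over $j$ gives $\bar A\hat\Lambda'=\hat y'=-\bar A\xi_0$. Since $\bar A$ is positive definite, $\hat\Lambda'=-\xi_0$. This contradicts $|\hat\Lambda(1)+\xi_0|\ge\delta$. ∎

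### A.2 A Regret Bound for One Particle

The next lemma uses the model only on a shell. Inside the shell, a lower bound on the speed suffices.

**Lemma 8.** *Let $0<\tau\le\delta$. Let $y:[0,T]\to\mathbb R^d$ be Lipschitz with $|y(0)|\le a/2$, and let $\xi(t)\in B$ and $x(t)\in\mathcal X$ be measurable. Suppose that for almost every $t$:*

*(i) if $|y|\le3a/4$, then $|\xi|\le2\delta^{-3}|\dot y|$;*

*(ii) if $a/2\le|y|\le b/2$, then (7) holds with $\sigma=\kappa\tau/2$, and $|x-\nabla\Psi(y)|\le\delta$.*

*Then, for every $x^*\in P$,*
$$\int_0^T\langle\xi,x-x^*\rangle\,dt\le7\delta T+4\delta^{-3}\int_0^T|\dot y|\,dt+4\delta^{-5}\kappa^{-1}\tau\,\mathrm{TV}_{[0,T]}(\xi).\tag{8}$$

*Proof.* Put $\mathcal E=\delta T+2\delta^{-5}\kappa^{-1}\tau\,\mathrm{TV}_{[0,T]}(\xi)$. The left side of (8) is at most $2T$ and the right side is at least $2\mathcal E$. So we may assume $\mathcal E\le T$.

Divide $[0,T]$ into windows of equal length $\tau'\in[\tau/2,\tau]$. Call a window *inner* if $|y|\le3a/4$ throughout it, and *outer* otherwise.

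*The path stays in $(b/2)B$.* We show by induction that $|y|\le b/2-1$ at every window endpoint. The speed in the shell of (ii) is at most one. So if the bound holds at the start of a window, then $|y|\le b/2$ throughout it. If the window is outer, the path also stays in $\{|y|\ge a/2\}$, and Lemma 7 applies.

At time zero and at the end of an inner window, Lemma 4 gives $|\Lambda|\le2\delta^{-7}$. Summing Lemma 7 over consecutive outer windows gives $|\Lambda|\le2\delta^{-7}+T+\mathcal E$ at the next endpoint. There,
$$|y|\le1+|c|+|n|\le1+4\delta^{-2}+\delta^{-3}/50\le b/2-1,$$
which completes the induction.

*The Lyapunov function.* Define
$$D(t)=\lambda\big(h_P(n(y(t)))-\langle n(y(t)),x^*\rangle\big)\ge0.$$
If $|y|\le3a/4$, then $z\in C$ and $n=0$. Thus $D(0)=0$, and $D$ vanishes on inner windows. By (i), an inner window $I$ contributes at most $4\delta^{-3}\int_I|\dot y|$ to the left side of (8).

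Now let $I$ be an outer window. Write $\Delta$ for increments over $I$, and $v_+$ for the value of $v$ at its right endpoint. By (5) and convexity of $h_P$,
$$\Delta D\le\langle\lambda\Delta n,\ v_+-x^*\rangle.$$
By Lemmas 4 and 7,
$$\Big|\lambda\Delta n+\int_I\xi\Big|\le\mathcal E_I+2\delta^{-3}\int_I|\dot y|,$$
where $\mathcal E_I$ is the bound in Lemma 7. Almost everywhere on $I$ we also have $|x-v_+|\le\delta+3\delta+\tau\le5\delta$. Since $|v_+-x^*|\le2$, it follows that
$$\int_I\langle\xi,x-x^*\rangle\le-\Delta D+5\delta\tau'+2\mathcal E_I+4\delta^{-3}\int_I|\dot y|.$$
Sum over all windows and use $\sum_I\mathcal E_I\le\mathcal E$. ∎

### A.3 Details Of The Mirror Maps

Let $\delta_1=r/1000$ and $\delta_{k+1}=\delta_k^2$. Choose a model for each $\delta_k$, and give its objects the index $k$. Note that $a_{k+1}=a_k^2$. Put $s_k=\kappa_k^2\delta_k^2/4$.

Let $\rho$ be a smooth probability density supported in $B$, and let $\rho_s$ be its rescaling to $sB$. Fix $\ell\ge1$ with $\ell\ge\int|\nabla\rho|$ and $\ell^2\ge\int\|\nabla^2\rho\|_{\rm op}$. For a function $g$, write $g^M(y)=Mg(y/M)$.

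We define scales $M_k$ and smooth convex functions $w_k$ for the two parts of Theorem 5.

**Case (a).** Set $M_k=1$ and $w_k=\rho_{s_k}*\Psi_k$. Every index is called *active*.

**Case (b).** For even $k$, set $M_{k-1}=M_k=\ell/\min_{j\le k}s_j$ and
$$w_k=\rho_{s_k}*\Psi_k^{M_k},\qquad w_{k-1}=\rho_\ell*u_{k-1}^{M_{k-1}}.$$
Only even indices are called active. The odd ones bridge the changes of scale.

In both cases set $M_0=M_1$. The properties of $u_k$ and of envelopes give
$$\nabla w_k\in\mathcal X,\qquad 0\preceq\nabla^2w_k\preceq I,\qquad |w_k-u_k^{M_k}|\le M_{k-1},$$
and
$$\nabla^2w_k\succeq\frac{\delta_k^3}{2M_k}I\ \text{ on }M_k(a_k-2)B,\qquad \nabla^2w_k\succeq\frac{\delta_k^5}{2M_k}I\ \text{ on }M_k(a_{k+1}-2)B.\tag{9}$$
In case (b) we also have $\|\nabla^3w_k\|_{\rm op}\le1$. For odd $k$ this follows from the choice of $\ell$. For even $k$ the norm is at most $\ell/(s_kM_k)\le1$.

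Choose a smooth convex function $\chi$ that equals $\max(t,0)$ for $|t|\ge10$ and satisfies $\chi''\le\frac18$ and $|\chi'''|\le\frac18$. We join the $w_k$ by a regularized maximum:
$$\psi=w_1+\sum_{k\ge1}\chi(g_k),\qquad g_k=w_{k+1}-w_k-M_kb_k.$$

**Lemma 9.** *The function $\varphi=\psi^*$ is a mirror map of $\mathcal X$, and $\nabla^2\psi\preceq2I$. In case (b), $\|\nabla^3\psi\|_{\rm op}\le3$. For every active $k$:*

*(i) $\nabla^2\psi\succeq\delta_k^3I/(2M_k)$ on $0.9M_ka_kB$;*

*(ii) $\psi-w_k$ is constant on $\{M_ka_k/4\le|y|\le3M_kb_k/4\}$;*

*(iii) $|\nabla\varphi|\le M_ka_k/2$ on $(1-7\delta_k/r)\mathcal X$.*

*Proof.* The bounds (3) are homogeneous, so they also hold for $u_k^{M_k}$. Hence
$$\tfrac12\delta_k|y|-M_k(b_k+2)\le g_k(y)\le|y|-M_k(b_k-2).$$
Thus $g_k\le-10$ for $|y|\le3M_kb_k/4$, and $g_k\ge10$ for $|y|\ge M_ka_{k+1}/4$. The annuli between these radii are disjoint and ordered by $k$. The sum is therefore locally finite and telescopes. This proves (ii), and shows that locally $\psi=w_k+\chi(g_k)+\text{const}$ for some $k$.

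In such a neighborhood, $\nabla\psi$ is a convex combination of $\nabla w_k$ and $\nabla w_{k+1}$, so it lies in $\mathcal X$. Also
$$\nabla^2\psi=(1-\chi')\nabla^2w_k+\chi'\nabla^2w_{k+1}+\chi''\,\nabla g_k\nabla g_k^\top.$$
We have $|\nabla g_k|\le2$ and $\|\nabla^2g_k\|_{\rm op}\le1$. This gives $\nabla^2\psi\preceq2I$. In case (b), one more differentiation gives $\|\nabla^3\psi\|_{\rm op}\le1+\frac34+1\le3$.

On $0.9M_ka_kB$, only the $w_j$ with $j\le k$ contribute to this formula. An index $j<k$ contributes only where $|y|\le M_ja_{j+1}/4$. Since $\delta_j^5/M_j\ge\delta_k^3/M_k$ for $j<k$, (9) proves (i). In particular $\nabla^2\psi\succ0$ everywhere, so $\nabla\psi$ is a diffeomorphism onto an open subset of $\mathcal X$.

Finally, fix an active $k$ and drop the index. Let $e$ be a unit vector. By (ii), convexity of $\Psi$, and $\Psi\ge h_P-\frac12$ with $\Psi(0)=0$,
$$\langle\nabla\psi(Mae/2),e\rangle\ge\frac{\Psi(ae/2)}{a/2}-s\ge h_P(e)-\delta^2-s\ge(1-6\delta/r)\,h_{\mathcal X}(e).$$
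For $x\in(1-7\delta/r)\mathcal X$, the function $\psi-\langle x,\cdot\rangle$ thus has positive outward derivative on the sphere of radius $Ma/2$. It has a critical point inside that sphere. This proves (iii). Letting $k\to\infty$ shows that the range of $\nabla\psi$ is $\operatorname{int}\mathcal X$. ∎

### A.4 Proof of Theorem 5 and Corollary 6

We take $\varphi_{\rm a}$ and $\varphi_{\rm b}$ from the two cases of Lemma 9. After rescaling $F$ and time, we may assume $L=1$.

*Step 1: convexity along all couplings.* We recall the argument of [14]. Suppose that $X$ and $X'$ take finitely many values, and put $Z_s=(1-s)X+sX'$. The function $\phi(s)=F(\operatorname{Law}Z_s)$ is $C^1$.

For small $h>0$, the coupling $(Z_s,Z_{s+h})$ matches each value of $Z_{s+h}$ with its nearest value of $Z_s$, so it is optimal. Applying (6) in both directions gives $\phi'(s+h)\ge\phi'(s)$. A continuous function with this property at every $s$ is nondecreasing, so $\phi$ is convex. By approximation, (6) holds for every coupling. Thus, if the law of $X^*$ minimizes $F$,
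$$F(p_t)-\min F\le\mathbb E\langle\xi_t,X_t-X^*\rangle\le2.\tag{10}$$

*Step 2: dissipation.* In case (a), the dual particles start in a bounded set and have speed at most two. The right side of (2) is Lipschitz in $L^2$ on uniformly bounded random variables. So the flow exists globally and is unique.

In case (b), put $\Delta Y=Y_{t+1}-Y_t$. Assumption 1.1 and the derivative bounds of Lemma 9 give
$$F(p_{t+1})-F(p_t)\le\Big(-\frac1\eta+\frac32+2\Big)\|\Delta Y\|^2\le-\frac{\|\Delta Y\|^2}{2\eta}.$$
We place the iterates at the times $0,\eta,2\eta,\dots$, interpolate $Y$ linearly, and keep $X$, $p$ and $\xi$ constant between these times. Let $\bar Y$ be the latest iterate. In case (a), let $\bar Y=Y$.

In both cases $F(p_t)$ is nonincreasing, $|\bar Y-Y|\le1$, and
$$\dot Y=-\nabla^2\psi(\bar Y)\,\xi,\qquad X=\nabla\psi(\bar Y),\qquad\int_0^\infty\|\dot Y\|^2\,dt\le4.$$
Cauchy–Schwarz and Assumption 1.1 then give, for every $S>0$,
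$$\int_0^S\|\dot Y\|\,dt\le2\sqrt S,\qquad\mathbb E\,\mathrm{TV}_{[0,S]}(\xi)\le4\sqrt S.\tag{11}$$
In case (a) we use the version of the $L^2$-Lipschitz curve $\xi$ that has absolutely continuous paths.

*Step 3: reduction to one model.* Let $k$ be the least active index with $\delta_k\le r\varepsilon/1000$, and drop the index. On $[0,T]$ consider
$$y(t)=Y_{M^2t}/M,\qquad x(t)=X_{M^2t},\qquad\xi(t)=\xi_{M^2t}.$$
Then $\dot y=-M\nabla^2\psi(\bar Y)\xi$. We check the hypotheses of Lemma 8 with $\tau=\kappa\delta^2/M$.

Lemma 9(iii) gives $|y(0)|\le a/2$, and Lemma 9(i) gives hypothesis (i). If $a/2\le|y|\le b/2$, then $\bar Y$ lies in the shell of Lemma 9(ii). There $\psi=\rho_s*\Psi^M+\text{const}$, so its Hessian has norm at most $1/M$. In case (b) this gives $|\bar Y-Y|\le1/M\le s$, and in case (a) $\bar Y=Y$.

Consequently $M\nabla^2\psi(\bar Y)$ is an average of the $A_j$ over cells within distance $2s/M=\kappa\tau/2$ of $y$. Likewise $|x-\nabla\Psi(y)|\le2s/M\le\delta$. This is hypothesis (ii).

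*Step 4: conclusion.* Apply Lemma 8 to each particle, with $x^*=(1-5\delta/r)X^*\in P$, and take expectations. Using (10), (11) with $S=M^2T$, and the monotonicity of $F(p_t)$, we obtain for all times $t\ge M^2T$
$$F(p_t)-\min F\le\frac{5\delta}{r}+7\delta+\frac{(8+16)\,\delta^{-3}}{\sqrt T}=\frac{5\delta}{r}+247\delta\le\varepsilon.$$
This proves (b) with $t_0(\varepsilon)=M^2T$. In case (a) we have $M=1$, and the minimality of $k$ gives $\delta\ge(r\varepsilon/1000)^2$. Hence $T\le(1000/(r\varepsilon))^{16}$, which proves (a).

Steps 2–4 use only Assumption 1.1 and (10), as statements about a function of the random variable $X$. They therefore apply to $V/N$ on the uniform probability space with $N$ points, with $\xi(i)=\nabla_{x_i}V$. This proves Corollary 6. ∎
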